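# Binary tensor regression with multi-mode features: sharp rates with unbounded logits, and the cost of a short mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-$K$ binary tensor is regressed on feature matrices of sizes $d_k\times p_k$. The coefficient tensor has Tucker rank at most $\boldsymbol r$ and Frobenius norm at most $\beta\ge1$. Put $d=\prod_kd_k$ and $D=\prod_kr_k+\sum_kr_kp_k$. For Gaussian features and $r_k\ge2$, we show that the minimax squared error is of order

$$\frac{\beta D}{d}+\frac{\beta^3}{d}\Big(1+\max_k\frac{p_k^3}{d_k^2}\Big)$$

in two regimes. In the first, $K\ge3$, the ranks may grow, and every $d_k\gtrsim\beta p_k\log(e\beta)$. In the second, $d_1\gtrsim\beta D\log^{K+1}d$, and the other modes satisfy $d_k\gtrsim p_k\gtrsim D$. The upper bounds rest on a theorem for deterministic features under a margin condition. The estimators are not claimed to run in polynomial time.

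## 1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma(z)=1/(1+e^{-z})$, and $\mathbb E[W;E]=\mathbb E[W\mathbf 1_E]$. For vectors or tensors $a,b$ of the same shape, define

$$\tau_b=\frac1{\max(1,\|b\|)},\qquad N_b(a)^2=\min_{s\in\mathbb R}\big\{\|a-sb\|^2+s^2\big\}\ \ge\ \tfrac12\tau_b^2\|a\|^2 .$$

Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $K$ and on the constant $\kappa$ of Assumption 1. The constant $C_0$ is chosen last and is large.

**Property 1.** *The following facts are standard.*

1. *$\sigma'(z)\le\min\{e^{-|z|},(4+z^2)^{-1}\}$, and $\log\sigma'$ is 1-Lipschitz. The KL divergence between Bernoulli laws with logits $z,z'$ is at most $\frac12(z-z')^2\max_{[z,z']}\sigma'$.*
2. *[Goldberg and Jerrum, 1995] If $P(g,\xi)$ is a polynomial of degree at most $l$ in $\xi\in\mathbb R^n$, then the sets $\{g:P(g,\xi)>0\}$ have VC dimension at most $2n\log_2(8el)$.*
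3. *[Haussler, 1995] Under any probability measure, a class of VC dimension $V$ contains at most $e(V+1)(2e/\epsilon)^V$ sets whose pairwise symmetric differences have measure at least $\epsilon$.*
4. *[Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1] For such a class and $n\ge V$ i.i.d. points, with probability at least $1-8e^{-t}$, every set satisfies $P_n\le2P+\epsilon$ and $P\le2P_n+\epsilon$, where $\epsilon=C\{V\log(2en/V)+t\}/n$.*
5. *(Fano.) Let $\vartheta$ be uniform on an $n$-dimensional ball of radius $\epsilon$ and center $\vartheta_0$. If $\mathrm{KL}(P_\vartheta\|P_{\vartheta_0})\le n/4$ on the ball, then any estimator is within $\epsilon/8$ of $\vartheta$ with probability at most $(n/4+\log2)/(n\log8)<1/2$.*

## 2 Results

Let $K\ge2$. The entries of $\mathcal Y\in\{0,1\}^{d_1\times\cdots\times d_K}$ are independent given the features, and

$$\operatorname{logit}\mathbb E(\mathcal Y)=\mathcal B_*\times_1\boldsymbol X_1\times_2\cdots\times_K\boldsymbol X_K .$$

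Each $\boldsymbol X_k\in\mathbb R^{d_k\times p_k}$ has full column rank, and $p_k\ge2$. For $\beta\ge1$ the parameter space is

$$\mathcal Q(\boldsymbol r,\beta)=\{\mathcal B:\operatorname{rank}(\mathcal B)\le\boldsymbol r,\ \|\mathcal B\|\le\beta\}.$$

As holds for the rank of any tensor, we take $r_k\le\min(p_k,\prod_{l\ne k}r_l)$. Set

$$d=\prod_kd_k,\qquad p=\prod_kp_k,\qquad D=\prod_kr_k+\sum_kr_kp_k\le(K+1)p .$$

Let $\hat{\mathcal B}_{\rm MLE}$ maximize the likelihood subject only to $\operatorname{rank}(\mathcal B)\le\boldsymbol r$. Section 3 defines a rescaled version $\hat{\mathcal B}_{\rm RS}$. Neither estimator uses $\beta$.

**Remark 1.** Three lines of work are closest to ours.

(1) **The same model.** Theorem 1 of the sketch *Binary tensor regression with multi-mode features* [Sketch] assumes a restricted isometry property (RIP) and $\|\mathcal B_*\|_\infty\le\alpha$. It states a squared error of order $C_\alpha(\prod_kr_k/r_{\max})\sum_kp_k/d$. The same rank factor appears in [Hu, Lee and Wang, 2022], where the logits are bounded. We always have $D\le2(\prod_kr_k/r_{\max})\sum_kp_k$.

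(2) **Other low-rank binary models.** Tensors without features are studied in [Wang and Li, 2020], and the optimal count $D$ is obtained for binomial tensors in [Han, Willett and Zhang, 2022]. These analyses, like those in (1), use the smallest curvature of the likelihood over all entries. In our model that curvature is exponentially small in $\|\mathcal B_*\|$. The count $D$ is also attained in [Chen, Ding, Xia and Yuan, 2025], for independent Gaussian covariate tensors and known unit norm.

(3) **Strong signals.** Logistic regression with $n\gtrsim\beta q$ independent Gaussian covariates in $\mathbb R^q$ is analyzed in [Hsu and Mazumdar, 2024; Chardon, Lerasle and Mourtada, 2024]. Its minimax rate is $(\beta q+\beta^3)/n$ [Chen and Mazumdar, 2026]. We borrow from these papers the separation of direction and norm, and from the last the re-estimation of the norm on held-out data. Their proofs need independent covariates, whereas our $d$ covariate tensors are built from only $\sum_kd_k$ rows.

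We use a condition that can be checked one mode at a time. Fix a constant $\kappa$, at least as large as the universal constant in Lemma 7.

**Assumption 1** (Resolution)**.** *A random vector $x$ has resolution $m\ge1$ if, for all orthonormal $u,v$ and all $\tau\in[1/m,1]$,*

- *(a) $\mathbb E[\langle x,u\rangle^2;\ \langle x,u\rangle^2>\kappa\log(e/\tau)]\le\kappa\tau$;*
- *(b) $\mathbb P(|\langle x,u\rangle|\le\tau)\le\kappa\tau$;*
- *(c) $\mathbb P(\tau/2\le\langle x,u\rangle\le\tau,\ \langle x,v\rangle\ge1)\ge\tau/\kappa$.*

*A matrix has resolution $m$ if its uniformly drawn row does.*

**Remark 2.** This is an empirical form of the regularity and two-dimensional margin conditions of [Chardon, Lerasle and Mourtada, 2024]. RIP cannot replace it. Matrices with orthogonal $\pm1$ columns satisfy RIP exactly, yet at $\mathcal B_*=\beta e_1\otimes\cdots\otimes e_1$ the Fisher information is at most $de^{-\beta}$ in every direction.

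**Example 1** (Gaussian design)**.** A standard Gaussian vector has every resolution. An $n\times q$ standard Gaussian matrix with $n\ge Cqm\log(em)$ has resolution $m$ with probability at least $1-Ce^{-cn/m}$ (Lemma 7).

Fix $L\in\{1,\dots,K\}$. For $j=(i_{L+1},\dots,i_K)$, the *slice* $\mathcal B^j\in\mathbb R^{p_1\times\cdots\times p_L}$ is the contraction of $\mathcal B$ with row $i_k$ of $\boldsymbol X_k$ for every $k>L$. When $L=K$, the only slice is $\mathcal B$.

**Theorem 1** (Main Results)**.** *Let $\mathcal B_*\in\mathcal Q(\boldsymbol r,\beta)$, $t\ge1$ and $\beta'\ge\max(\beta,\max_j\|\mathcal B_*^j\|)$. Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_L$ have resolution $C_0\beta'$ and that*

$$d_1\cdots d_L\ge C_0\,\beta'(D+t)\log^{\max(L,2)}(e\beta').\tag{1}$$

*Each of the following holds with probability at least $1-3e^{-t}$.*

1. *Whatever the other features are, $\hat{\mathcal B}_{\rm MLE}$ exists and*
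$$\|(\hat{\mathcal B}_{\rm MLE}-\mathcal B_*)\times_1\boldsymbol X_1\cdots\times_K\boldsymbol X_K\|^2\le C\beta'^3(D+t).$$

2. *If $\boldsymbol X_{L+1},\dots,\boldsymbol X_K$ have resolution $C_0\beta/\Lambda$ for some $\Lambda\in[1,\beta]$, then for some $s\in\mathbb R$,*
$$\Lambda^{-2}\|\hat{\mathcal B}_{\rm MLE}-(1+s)\mathcal B_*\|^2+s^2\le C\beta(D+t)/d .$$

3. *Suppose, in addition to the hypothesis of part 2, that $\boldsymbol X_1$ is split into two blocks, each with at least $d_1/3$ rows and with resolution $C_0\beta'$. Then*
$$\|\hat{\mathcal B}_{\rm RS}-\mathcal B_*\|^2\le C\Big\{\frac{\Lambda^2\beta D+\beta^3t}{d}+\frac{\beta^4D^2\log^2(e\beta)}{d^2}\Big\}.\tag{2}$$

Part 1 allows modes without features. Under the RIP of [Sketch] with constant $\delta$, it gives $\|\hat{\mathcal B}_{\rm MLE}-\mathcal B_*\|^2\le C\beta'^3(D+t)/\{(1-\delta)d\}$. When $L=K$, one may take $\beta'=\beta$ and $\Lambda=1$.

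**Theorem 2** (Minimax Rate)**.** *Let the $\boldsymbol X_k$ be independent standard Gaussian matrices, let every $r_k\ge2$, and put*

$$\mathfrak R=\frac{\beta D}{d}+\frac{\beta^3}{d}\Big(1+\max_k\frac{p_k^3}{d_k^2}\Big).$$

*Fix $\varepsilon\in(0,1)$ and $M\ge1$. There are constants $C_*=C_*(K,M,\varepsilon)$ and $c=c(K)$ with the following property. Suppose that either*

- *(I) $K\ge3$, and $d_k\ge C_*\beta p_k\log(e\beta)$ for all $k$; or*
- *(II) $d_1\ge C_*\beta D\log^{K+1}d$, and $d_k\ge C_*p_k$ and $D\le Mp_k$ for all $k\ge2$.*

*Then, with probabilities taken over both features and responses,*

$$\sup_{\mathcal B_*\in\mathcal Q(\boldsymbol r,\beta)}\mathbb P\big(\|\hat{\mathcal B}_{\rm RS}-\mathcal B_*\|^2>C_*\mathfrak R\big)\le\varepsilon,\qquad\inf_{\hat{\mathcal B}}\sup_{\mathcal B_*\in\mathcal Q(\boldsymbol r,\beta)}\mathbb P\big(\|\hat{\mathcal B}-\mathcal B_*\|^2\ge c\,\mathfrak R\big)\ge\frac18 .$$

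**Remark 3.** The condition $D\le Mp_k$ holds for bounded ranks and comparable $p_k$. The last term of $\mathfrak R$ is absent from the rate for independent covariates, and it matters only for a *short* mode, one with $d_k<\beta p_k$. For example, take (II) with all $p_k=q$ and $d_2\asymp q$. Then $\mathfrak R\asymp\beta^3q/d$. This exceeds $(\beta D+\beta^3)/d$ by a factor of order $\min(\beta^2,q)$, however large the total sample size $d$ is.

**Corollary 1.** *In the setting of Theorem 2, let $\alpha\ge1$ and assume (I) with $\beta=\alpha\sqrt p$. Over $\{\operatorname{rank}(\mathcal B)\le\boldsymbol r,\ \|\mathcal B\|_\infty\le\alpha\}$, the minimax rate in the same sense is $\alpha^3p^{3/2}/d$.*

This is the parameter space of [Sketch]. Fix $\alpha$ and $\boldsymbol r=(2,\dots,2)$, and let $p_k=q\to\infty$. Then RIP holds with probability tending to one, and the bound stated there is of order $q/d$. The true rate is $q^{3K/2}/d$. So $C_\alpha$ cannot be dimension-free: the Taylor step in that proof needs bounded logits, and bounded coefficients do not provide them.

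We do not determine the rate outside (I) and (II). In particular, the case in which every mode is short is left open.

## 3 Algorithm

For $f=(i_2,\dots,i_K)$, the *fiber* $b_f\in\mathbb R^{p_1}$ of $\mathcal B$ is its contraction with the corresponding rows of $\boldsymbol X_2,\dots,\boldsymbol X_K$. Let $x_i$ denote the rows of $\boldsymbol X_1$, split into two blocks. In Theorem 2 the blocks are the two halves.

1. Compute the rank-constrained MLE $\bar{\mathcal B}$ from the first block. Put $\bar\theta_{if}=\langle x_i,\bar b_f\rangle$.

2. Discard the $\lfloor d/(4d_1)\rfloor$ fibers $\bar b_f$ of smallest norm and equally many of largest norm. Call the remaining index set $J$.

3. For $f\in J$, let $I_f$ be the set of rows in the second block with $|\bar\theta_{if}|\le1$. Find weights $(v_{if})_{i\in I_f}$ of least $\ell_\infty$ norm such that
$$\sum_{i\in I_f}v_{if}x_i=\bar b_f/\|\bar b_f\|^2 .\tag{3}$$

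4. Return $\hat{\mathcal B}_{\rm RS}=(1+\hat s)\bar{\mathcal B}$, where
$$\hat s=\frac1{|J|}\sum_{f\in J}\sum_{i\in I_f}v_{if}\,\frac{\mathcal Y_{if}-\sigma(\bar\theta_{if})}{\sigma'(\bar\theta_{if})}.$$

If $\|\bar{\mathcal B}\|\le1$ or step 3 fails, return $\bar{\mathcal B}$. If $\bar{\mathcal B}$ does not exist, return $0$.

Choosing debiasing weights by convex programming follows [Javanmard and Montanari, 2014]. Inverse-variance weighting of logistic residuals is used in [Guo, Rakshit, Herman and Chen, 2021]. We report no experiments.

## 4 Proofs

Write $\mathcal A_\omega$ for entry $\omega$ of $\mathcal A\times_1\boldsymbol X_1\cdots\times_K\boldsymbol X_K$. Let $\theta_\omega=(\mathcal B_*)_\omega$ and $\varphi(z)=\log(1+e^z)$. Define

$$\|\mathcal A\|_w^2=\sum_\omega\sigma'(\theta_\omega)\mathcal A_\omega^2,\qquad Z(\mathcal A)=\sum_\omega\{\mathcal Y_\omega-\sigma(\theta_\omega)\}\mathcal A_\omega,$$

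$$\mathcal K(\mathcal A)=\log\mathbb Ee^{Z(\mathcal A)}=\sum_\omega\{\varphi(\theta_\omega+\mathcal A_\omega)-\varphi(\theta_\omega)-\sigma(\theta_\omega)\mathcal A_\omega\}.$$

The negative log-likelihood $\ell$ satisfies $\ell(\mathcal B_*+\mathcal A)-\ell(\mathcal B_*)=\mathcal K(\mathcal A)-Z(\mathcal A)$. Finally, let $d'=d_1\cdots d_L$ and

$$T=\{\mathcal B-s\mathcal B_*:\operatorname{rank}(\mathcal B)\le\boldsymbol r,\ s\in\mathbb R\},\qquad R_0^2=\frac{c_0\,d'}{\beta'\log^{\max(L,2)}(e\beta')},$$

where $c_0$ is the constant of Lemma 5.

### Proof of Theorem 1

**Parts 1 and 2.** By Lemma 6, with probability at least $1-e^{-t}$ we have $Z(\mathcal A)\le C\sqrt{D+t}\,\|\mathcal A\|_w$ on $T$. Put $R=12C\sqrt{D+t}$. Condition (1) gives $R\le R_0$.

Let $\mathcal B$ have rank at most $\boldsymbol r$ and satisfy $\ell(\mathcal B)\le\ell(\mathcal B_*)$. Suppose that $\|\mathcal B-\mathcal B_*\|_w>R$, and shrink $\mathcal B-\mathcal B_*$ to a tensor $\mathcal A\in T$ with $\|\mathcal A\|_w=R$. Lemma 5 and the convexity of $\ell$ give

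$$R^2/11\le\mathcal K(\mathcal A)\le Z(\mathcal A)\le R^2/12,$$

which is impossible. Hence

$$\|\mathcal B-\mathcal B_*\|_w^2\le R^2\le C(D+t).\tag{4}$$

The set of such $\mathcal B$ is compact, so the MLE exists.

By (7) in Lemma 4 and by Lemma 1, every $\mathcal A$ satisfies

$$\|\mathcal A\|_w^2\ge c\,d'\beta'^{-3}\sum_j\|\mathcal A^j\|^2\ge c\beta'^{-3}\sum_\omega\mathcal A_\omega^2 .$$

Together with (4), this proves part 1. Part 2 follows from (4) and (8) in Lemma 4.

**Part 3.** Replace $\beta$ by $\max(1,\|\mathcal B_*\|)$, and then $\Lambda$ by $\min(\Lambda,\beta)$. This preserves the hypotheses and strengthens the conclusion.

Apply part 2 to the first block, and condition on that block. We obtain

$$\bar{\mathcal B}=(1+s)\mathcal B_*+\mathcal E,\qquad|s|\le\rho,\qquad\|\mathcal E\|\le\Lambda\rho,\qquad\rho^2=C\beta(D+t)/d\le1/100 .$$

In particular, $\|\bar{\mathcal B}-\mathcal B_*\|\le2\rho\beta\le\beta/5$. If $\|\bar{\mathcal B}\|\le1$, then $\beta\le5/4$ and (2) follows. Otherwise $\|\bar{\mathcal B}\|\asymp\beta$, and Lemma 1 gives $c\beta\le\|\bar b_f\|\le C\beta$ for all $f\in J$.

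*The weights.* Fix $f\in J$ and let $\tau=\tau_{\bar b_f}\asymp1/\beta$. Any vector $a$ can be written as $\mu u+\nu v$, with $\mu,\nu\ge0$, $u=\pm\bar b_f/\|\bar b_f\|$, and $v\perp u$ a unit vector. Condition (c) gives

$$\sum_{i\in I_f}|\langle x_i,a\rangle|\ge c\,d_1\tau^2\mu\ge\frac{c\,d_1}{\beta}\,\frac{|\langle a,\bar b_f\rangle|}{\|\bar b_f\|^2}.$$

The left side is the support function of the convex set $\{\sum_{i\in I_f}v_ix_i:\|v\|_\infty\le1\}$. So (3) has a solution with $|v_{if}|\le C\beta/d_1$. Condition (b), and condition (a) at scale $1/\beta$, also give

$$|I_f|\le\frac{Cd_1}\beta,\qquad\sum_{i\in I_f}\langle x_i,a\rangle^2\le\frac{Cd_1\log(e\beta)}\beta\|a\|^2 .\tag{5}$$

*The target.* For a tensor $\mathcal A$ with fibers $a_f$, put

$$\Phi(\mathcal A)=\frac1{|J|}\sum_{f\in J}\frac{\langle a_f,\bar b_f\rangle}{\|\bar b_f\|^2}.$$

Then $\Phi(\bar{\mathcal B})=1$, and $|\Phi(\mathcal A)|\le C\|\mathcal A\|/\beta$ by Lemma 1. Therefore

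$$\|\mathcal B_*-\Phi(\mathcal B_*)\bar{\mathcal B}\|=\frac{\|\Phi(\mathcal E)\bar{\mathcal B}-\mathcal E\|}{1+s}\le C\Lambda\rho .\tag{6}$$

*The bias.* Let $h_{if}=\theta_{if}-\bar\theta_{if}$. For $i\in I_f$,

$$\frac{\sigma(\theta_{if})-\sigma(\bar\theta_{if})}{\sigma'(\bar\theta_{if})}=h_{if}+O(h_{if}^2).$$

By (3), the linear terms contribute exactly $\Phi(\mathcal B_*)-1$ to $\mathbb E\hat s$.

Let $b_f$ be the fibers of $\mathcal B_*$, and put $e_f=N_{\bar b_f}(b_f-\bar b_f)$. Then $b_f-\bar b_f=s_f\bar b_f+\eta_f$ with $s_f^2+\|\eta_f\|^2=e_f^2$. By (5),

$$\sum_{i\in I_f}|v_{if}|h_{if}^2\le Ce_f^2\log(e\beta).$$

On the first block, Lemma 3(1), Lemma 5 and (4) give

$$\frac{d_1}\beta\sum_{f\in J}e_f^2\le C\sum_{\omega\text{ in the first block}}\sigma'(\bar\theta_\omega)h_\omega^2\le C(D+t).$$

Since $|J|\ge d/(2d_1)$, we conclude that $|1+\mathbb E\hat s-\Phi(\mathcal B_*)|\le C\rho^2\log(e\beta)$.

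*The noise.* The statistic $\hat s$ is a sum of at most $Cd/\beta$ independent terms, each bounded by $C\beta/d$. By Hoeffding's inequality, $|\hat s-\mathbb E\hat s|\le C\sqrt{\beta t/d}$ with probability at least $1-2e^{-t}$.

Combining these bounds with (6) gives

$$\|\hat{\mathcal B}_{\rm RS}-\mathcal B_*\|\le C\big\{\Lambda\rho+\beta\rho^2\log(e\beta)+\sqrt{\beta^3t/d}\big\}.$$

To obtain (2), square this and use $\Lambda\le\beta$ and $\beta t\log^2(e\beta)\le d$. □

### Proof of Theorem 2

In the upper bounds, constants may also depend on $M$ and $\varepsilon$. Take $t=\log(6/\varepsilon)$. For large $C_*$, the design events used below fail with total probability at most $\varepsilon/2$.

**Upper bound under (I).** Apply Example 1 and Theorem 1 with $L=K$, $\beta'=\beta$ and $\Lambda=1$. We have $d\ge C_*^K\beta^Kp\log^K(e\beta)$ and $D\le(K+1)p$, so (1) holds. Since $K\ge3$, the last term of (2) is at most $C\beta D/d$.

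**Upper bound under (II).** Take $L=1$. Contraction with a Gaussian vector multiplies a norm by at most $\sqrt{C\log d}$, except with probability $\varepsilon/(8Kd)$. A union bound lets us take $\beta'=\beta(C\log d)^{(K-1)/2}$. Then $\log(e\beta')\le C\log d$. So (1) holds, both halves of $\boldsymbol X_1$ have resolution $C_0\beta'$, and the other matrices have resolution $C_0$.

For a large constant $C'$, put

$$\Lambda=\max\Big(1,\ C'\beta\max_{k\ge2}p_k/d_k\Big)\le\beta .$$

Apart from resolution $C_0$, the proof of Theorem 1 uses the modes $k\ge2$ only through (8). We verify (8) directly, which avoids the logarithm in Example 1.

By the proof of Lemma 4, it suffices to check the hypothesis of Lemma 3(2) for $\mathcal B_*/\Lambda$, with a standard Gaussian vector in mode 1 and random rows in the other modes. By Lemma 1, the contraction $b_k$ has norm above $m=C\beta/\Lambda$ with probability at most $\gamma/6$. Also, $b_k$ is independent of $\boldsymbol X_k$, and $d_k/m\ge cC'p_k$. Lemma 7(2) and Fubini's theorem give

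$$\mathbb E\,\mathbb P\big(\|b_k\|\le m,\ b_k\text{ is not admissible}\ \big|\ \boldsymbol X_2,\dots,\boldsymbol X_K\big)\le Ce^{-cC'} .$$

By Markov's inequality, the conditional probability is at most $\gamma/6$ outside a design event of arbitrarily small probability, once $C'$ is large. So (8) holds, and with it (2).

Since $D\le Mp_k$ for $k\ge2$, we have $\Lambda^2\beta D/d\le C\mathfrak R$. Since $d\ge d_1d_2\ge c\beta D^2\log^2(e\beta)$, the last term of (2) is at most $C\beta^3/d$.

**Lower bound.** We treat the three terms separately. Both regimes have $d\ge\beta D$. Choose orthonormal $e_{k1},e_{k2}\in\mathbb R^{p_k}$, and let

$$\mathcal B_0=\tfrac\beta4\big(\otimes_ke_{k1}+\otimes_ke_{k2}\big).$$

Consider one logit $\theta$ of $\mathcal B_0$. Given the rows in modes $2,\dots,K$, it is $N(0,\|b\|^2)$, where

$$\|b\|^2=\beta^2(y_1^2+y_2^2)/16\ge\beta^2|y_1y_2|/8$$

and $y_1y_2$ is a product of $2K-2$ independent standard normals. Hence $\mathbb E\|b\|^{-3/2}\le C\beta^{-3/2}$, and the density of $\theta$ is at most $C/\beta$.

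*The term $\beta D/d$.* Let $\|\mathcal A\|\le1$. Let $h$ be its logit at the same entry, and $a$ the corresponding fiber. For $|z|\le|h|$ we have $1+\theta^2\le2\{1+(\theta+z)^2\}(1+h^2)$. By Property 1(1), the KL divergence between $\mathcal B_0+\mathcal A$ and $\mathcal B_0$ is therefore at most

$$d\,\mathbb E\frac{h^2+h^4}{1+\theta^2}\le Cd\,\mathbb E\frac{\|a\|^2+\|a\|^4}{\|b\|}\le\frac{Cd\|\mathcal A\|^2}\beta .$$

The first step uses $\mathbb E[(1+g^4)/(1+\|b\|^2g^2)]\le C/\|b\|$ for $g\sim N(0,1)$. The second uses Hölder's inequality and $\mathbb E\|a\|^{12}\le C\|\mathcal A\|^{12}$.

Take subspaces $U_k\ni e_{k1},e_{k2}$ of dimension $r_k$. Take $W_k\subset\otimes_{l\ne k}U_l$ of dimension $r_k$, containing $\otimes_{l\ne k}e_{l1}$ and $\otimes_{l\ne k}e_{l2}$. Each of the $K+1$ linear spaces $\otimes_kU_k$ and $\mathbb R^{p_k}\otimes W_k$ contains $\mathcal B_0$ and consists of tensors of rank at most $\boldsymbol r$. One of them has dimension $n\ge D/(K+1)$. In that space, apply Property 1(5) to the ball around $\mathcal B_0$ of squared radius $c\beta n/d\le1/4$. This ball lies in $\mathcal Q(\boldsymbol r,\beta)$.

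*The term $\beta^3/d$.* Use the segment $(1+s)\mathcal B_0$ with $s^2\le c\beta/d\le1/4$. The divergence from its center is at most

$$ds^2\,\mathbb E[\theta^2\sigma'(\theta/2)]\le Cds^2/\beta\le1/4 .$$

Property 1(5) with $n=1$ gives the bound.

*The term $\beta^3p_k^3/(d_k^2d)$.* If $d_k\ge\beta p_k$, this term is at most $\beta D/d$. So we may assume (II) and $k\ge2$. Write $q=p_k$ and $n=d_k$. Then $q\le n$ and $d/n\ge\beta(q+\log n)$.

Let $\mathcal A_0=(\otimes_{l\ne k}e_{l1}+\otimes_{l\ne k}e_{l2})/\sqrt2$. As above, its contraction $y$ with Gaussian rows has a bounded density. For a fixed unit vector $u$, use the prior

$$\mathcal B_a=(\tfrac\beta2u+a)\otimes\mathcal A_0,\qquad a\text{ uniform on }\{\|a\|\le\epsilon\}\subset\mathbb R^q,\qquad\epsilon^2=\frac{c_1\beta^3q^3}{n^2d},$$

with the first factor placed in mode $k$. For small $c_1$, it is supported on $\mathcal Q(\boldsymbol r,\beta)$.

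Let $x_i$ be the rows of $\boldsymbol X_k$, and put

$$g_i=\langle x_i,u\rangle,\qquad\tau=\frac q{100n},\qquad I=\{i:|g_i|\le\tau\},\qquad\boldsymbol G=\sum_{i\notin I}|g_i|^{-3}x_ix_i^T .$$

We have $\mathbb E|I|\le q/100$ and $\mathbb E\operatorname{tr}\boldsymbol G\le nq/\tau^2$. So with probability at least $1/2$,

$$|I|\le q/4,\qquad\operatorname{tr}\boldsymbol G\le10nq/\tau^2,\qquad\max_i\|x_i\|^2\le C(q+\log n).$$

Condition on such an $\boldsymbol X_k$. At most $q/4$ eigenvalues of $\boldsymbol G$ exceed $40n/\tau^2$. Hence there is a subspace $V$ of dimension at least $q/2$, orthogonal to all $x_i$ with $i\in I$, on which $a^T\boldsymbol Ga\le40n\|a\|^2/\tau^2$. For small $c_1$ we also have $|\langle x_i,a\rangle|\le\beta\tau/4$ whenever $\|a\|\le\epsilon$.

Decompose $a=a_V+a_\perp$, and reveal $a_\perp$ to the estimator. By symmetry, $\|a_\perp\|\le\|a_V\|$ with probability at least $1/2$, and then $\|a_\perp\|^2\le\epsilon^2/2$. Given any such $a_\perp$, the vector $a_V$ is uniform on a ball in $V$ of radius at least $\epsilon/\sqrt2$.

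Rows in $I$ have the same logits under $a$ and $a_\perp$. For $i\notin I$, both logits have the same sign and size at least $\beta|g_iy|/4$. Thus

$$\mathrm{KL}(P_a\|P_{a_\perp})\le\frac dn\sum_{i\notin I}\langle x_i,a_V\rangle^2\,\mathbb E[y^2\sigma'(\beta g_iy/4)]\le\frac{Cd}{n\beta^3}\,a_V^T\boldsymbol Ga_V\le Cc_1q .$$

For small $c_1$, Property 1(5) applies. The squared error is at least $\epsilon^2/128$ with overall probability at least $1/8$. □

### Proof of Corollary 1

The parameter space lies in $\mathcal Q(\boldsymbol r,\alpha\sqrt p)$, and $D\le(K+1)\alpha^2p$. This gives the upper bound.

For the lower bound, let $e_{k1},e_{k2}$ be the normalized indicators of the two halves of $\{1,\dots,p_k\}$. Their entries are at most $\sqrt{3/p_k}$. The segment argument above is valid for every $0<\beta\le d$. With $\beta=3^{-K/2}\alpha\sqrt p$, every tensor on the segment has entries bounded by $\alpha$. □

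### Lemmas

In Lemmas 1–3, $x_1,\dots,x_n$ are independent random vectors and $n\le K$.

**Lemma 1.** *Suppose the $x_k$ have resolution $m$. Contract a unit-norm tensor with them along $n$ of its modes, and let $W$ be the squared norm of the result. For $\tau\in[1/m,1]$,*

$$\mathbb EW\le(2\kappa)^n,\qquad\mathbb E\big[W;\ W>\{2\kappa\log(e/\tau)\}^n\big]\le C\tau,\qquad\mathbb P\big(W<(\tau^2/2)^n\big)\le2n\kappa\tau .$$

*Proof.* First let $n=1$. Then $W=\sum_l\lambda_l\langle x_1,u_l\rangle^2$ is a convex combination with unit vectors $u_l$. Condition (a) at $\tau=1$ gives $\mathbb EW\le2\kappa$. With $z=\kappa\log(e/\tau)$, Jensen's inequality gives

$$\mathbb E[W;W>2z]\le2\,\mathbb E(W-z)_+\le2\kappa\tau .$$

If $W<\tau^2/2$, then $\sum_l\lambda_l\mathbf 1\{|\langle x_1,u_l\rangle|\le\tau\}>1/2$. By (b), this has probability at most $2\kappa\tau$.

In general $W=\prod_kW_k$, where $W_k$ is the factor by which the $k$th contraction changes the squared norm. Set $W_k=1$ once the tensor has vanished. Given the past, each $W_k$ obeys the three bounds. If $W>(2z)^n$, then some $W_k>2z$. If $W<(\tau^2/2)^n$, then some $W_k<\tau^2/2$. Summing over $k$ finishes the proof. □

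For order-$n$ tensors $\mathcal A,\mathcal B$, let $\mathcal A(x),\mathcal B(x)$ be their full contractions with $x=(x_1,\dots,x_n)$. Let $a_k,b_k$ be their contractions in all modes except $k$. Put $\gamma=1/(12K^2)$.

The next lemma is the main step. It shows that a tensor which is nearly parallel to $\mathcal B$ along most fibers of every mode is close to a single multiple of $\mathcal B$.

**Lemma 2.** *Suppose the $x_k$ have resolution $C_1$, a sufficiently large constant. If $\mathbb P(N_{b_k}(a_k)>\epsilon)\le\gamma$ for every $k$, then $N_{\mathcal B}(\mathcal A)\le C\epsilon$.*

*Proof.* Let $s_k$ attain the minimum in $N_{b_k}(a_k)$. It does not depend on $x_k$, and $\mathcal A(x)-s_k\mathcal B(x)=\langle x_k,a_k-s_kb_k\rangle$. By Markov's inequality in $x_k$, the bound

$$|\mathcal A(x)-s_k\mathcal B(x)|+|s_k|\le C\epsilon$$

fails with probability at most $2\gamma$. If $\mathcal B=0$, the last bound of Lemma 1 now gives $\|\mathcal A\|\le C\epsilon$.

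Suppose $\mathcal B\ne0$. Call $x$ *good* if the displayed bound holds for every $k$ and $c\|\mathcal B\|\le|\mathcal B(x)|\le C\|\mathcal B\|$. By Lemma 1, we can choose the constants so that $x$ is bad with probability at most $(2K+1)\gamma$.

We use the usual hybrid argument. Let $x'$ be an independent copy of $x$, and put

$$z^k=(x_1',\dots,x_k',x_{k+1},\dots,x_n),\qquad0\le k\le n .$$

All these points are good with probability at least $1/2$. Fix a value of $x'$ for which this remains true conditionally.

The points $z^{k-1}$ and $z^k$ have the same value of $s_k$. When both are good, the ratio $\mathcal A(\cdot)/\mathcal B(\cdot)$ at each is within $C\epsilon/\|\mathcal B\|$ of that value. Put $s=s_n(x')$, so that $|s|\le C\epsilon$. Following the path from $z^0=x$ to $z^n=x'$ gives

$$|\mathcal A(x)/\mathcal B(x)-s|\le C\epsilon/\|\mathcal B\| .$$

Hence $|(\mathcal A-s\mathcal B)(x)|\le C\epsilon$ with probability at least $1/2$. The last bound of Lemma 1 yields $\|\mathcal A-s\mathcal B\|\le C\epsilon$. □

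Call a vector $b$ *admissible* for $x_k$ if

$$\mathbb E[\langle x_k,a\rangle^2;\ |\langle x_k,b\rangle|\le1]\ge\frac{\tau_b}{4\kappa}N_b(a)^2\quad\text{for all }a .$$

**Lemma 3.**

1. *If $x_k$ has resolution $m$, then every $b$ with $\|b\|\le m$ is admissible.*
2. *Suppose the $x_k$ have resolution $C_1$, and each $b_k$ is admissible for $x_k$ with probability at least $1-\gamma/3$. Then, for all $\mathcal A$,*
$$\mathbb E[\mathcal A(x)^2;\ |\mathcal B(x)|\le1]\ge c\,\tau_{\mathcal B}N_{\mathcal B}(\mathcal A)^2 .$$
*In particular, this holds if the $x_k$ have resolution $C/\tau_{\mathcal B}$ for a large constant $C$.*

*Proof.* (1) Write $b=\pm\|b\|u$ and $a=\mu u+\nu v$, with $u,v$ orthonormal and $\mu,\nu\ge0$. Let $\tau=\tau_b$. On the event in (c), we have $|\langle x_k,b\rangle|\le1$ and $\langle x_k,a\rangle\ge\mu\tau/2+\nu$. So the expectation is at least $\tau(\mu^2\tau^2+\nu^2)/(4\kappa)$.

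It remains to note that $N_b(a)^2\le\mu^2\tau^2+\nu^2$. To see this, take $s=\pm\mu/\|b\|$ if $\|b\|\ge1$, and $s=0$ otherwise.

(2) Denote the left side by $Q$. Each of the following three statements fails with probability at most $\gamma/3$:

- $b_k$ is admissible;
- $\|b_k\|\le C\|\mathcal B\|$;
- $\mathbb E_{x_k}[\mathcal A(x)^2;|\mathcal B(x)|\le1]\le3Q/\gamma$.

Together they imply $N_{b_k}(a_k)^2\le CQ/\tau_{\mathcal B}$, so Lemma 2 applies. Under resolution $C/\tau_{\mathcal B}$, the second statement implies the first by part (1). □

**Lemma 4.** *Assume the hypotheses of Theorem 1. Let $\|\mathcal A\|_{w,j}^2$ be the part of $\|\mathcal A\|_w^2$ that comes from slice $j$. For all $\mathcal A$,*

$$\|\mathcal A\|_{w,j}^2\ge c\,d'\,\tau_{\mathcal B_*^j}N_{\mathcal B_*^j}(\mathcal A^j)^2 .\tag{7}$$

*Under the further hypothesis of part 2,*

$$\min_s\big\{\|\mathcal A-s\mathcal B_*\|^2+\Lambda^2s^2\big\}\le C\Lambda^2\beta\,\|\mathcal A\|_w^2/d .\tag{8}$$

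*Proof.* Since $\sigma'\ge\sigma'(1)$ on $[-1,1]$, inequality (7) is Lemma 3(2) for random rows of $\boldsymbol X_1,\dots,\boldsymbol X_L$.

For (8), we compare $\mathcal B_*$ with the weaker signal $\mathcal B_*/\Lambda$. Merge the first $L$ modes into one, and give it an auxiliary standard Gaussian vector $g$. The slab $\{|\langle g,b\rangle|\le\Lambda\}$ has probability at most $\Lambda\tau_b$. Conditionally on the slab, the second-moment matrix of $g$ is at most the identity. Writing $a=sb+(a-sb)$ therefore gives

$$\mathbb E[\langle g,a\rangle^2;\ |\langle g,b\rangle|\le\Lambda]\le2\Lambda^3\tau_bN_b(a)^2 .$$

Let $x$ consist of $g$ and random rows of $\boldsymbol X_{L+1},\dots,\boldsymbol X_K$. Averaging (7) over $j$ yields

$$\frac{\|\mathcal A\|_w^2}d\ge\frac c{\Lambda^3}\,\mathbb E[\mathcal A(x)^2;\ |\mathcal B_*(x)|\le\Lambda]\ge\frac c{\Lambda^3}\cdot\frac\Lambda\beta\,N_{\mathcal B_*/\Lambda}(\mathcal A)^2 .$$

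The last step is Lemma 3(2) for $\mathcal B_*/\Lambda$. Finally, $N_{\mathcal B_*/\Lambda}(\mathcal A)^2$ is the left side of (8). □

**Lemma 5.** *Assume the hypotheses of Theorem 1, and let $c_0$ be small enough. Put $\bar w_\omega=\max_{|z|\le|\mathcal A_\omega|}\sigma'(\theta_\omega+z)$. If $\|\mathcal A\|_w\le R_0$, then*

$$\sum_\omega\bar w_\omega\mathcal A_\omega^2\le4\|\mathcal A\|_w^2,\qquad\tfrac1{11}\|\mathcal A\|_w^2\le\mathcal K(\mathcal A)\le2\|\mathcal A\|_w^2 .$$

*Proof.* If $|\mathcal A_\omega|\le1$, then $\sigma'(\theta_\omega+z)$ is within a factor $e$ of $\sigma'(\theta_\omega)$ for all $|z|\le|\mathcal A_\omega|$. By Taylor's theorem, it therefore suffices to prove that in each slice $j$,

$$\sum_{\omega:|\mathcal A_\omega|>1}\bar w_\omega\mathcal A_\omega^2\le\tfrac12\|\mathcal A\|_{w,j}^2 .$$

By (7), we can write $\mathcal A^j=\mathcal E+s\mathcal B_*^j$, where

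$$\epsilon^2:=\|\mathcal E\|^2+s^2\le\frac{C\beta'\|\mathcal A\|_{w,j}^2}{d'}\le\frac{Cc_0}{\log^{\max(L,2)}(e\beta')} .$$

Within the slice, $\mathcal A_\omega=\mathcal E_\omega+s\theta_\omega$. We split the entries with $|\mathcal A_\omega|>1$ into two groups.

First suppose that $|\mathcal E_\omega|\ge|s\theta_\omega|$. Then $|\mathcal E_\omega|>1/2$ and $\bar w_\omega\mathcal A_\omega^2\le\mathcal E_\omega^2$. By Lemma 1, these entries contribute at most

$$Cd'\tau\epsilon^2\le C\tau\beta'\|\mathcal A\|_{w,j}^2,$$

provided that $\epsilon^2\{2\kappa\log(e/\tau)\}^L\le1/4$. Choose $\tau=c/\beta'$ so that $C\tau\beta'\le1/4$. Then choose $c_0$ small enough for the proviso.

Now suppose that $|\mathcal E_\omega|<|s\theta_\omega|$. Then $|\theta_\omega|>1/(2\epsilon)$ and $|\mathcal A_\omega|\le2\epsilon|\theta_\omega|\le|\theta_\omega|/2$. Hence

$$\bar w_\omega\mathcal A_\omega^2\le4\epsilon^2\theta_\omega^2e^{-|\theta_\omega|/2}\le C\epsilon^2e^{-1/(8\epsilon)} .$$

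These entries contribute at most $C\beta'e^{-1/(8\epsilon)}\|\mathcal A\|_{w,j}^2$. For small $c_0$, this is at most $\frac14\|\mathcal A\|_{w,j}^2$. □

**Lemma 6.** *Under the hypotheses of Theorem 1, with probability at least $1-e^{-t}$, every $\mathcal A\in T$ satisfies $Z(\mathcal A)\le C\sqrt{D+t}\,\|\mathcal A\|_w$.*

*Proof.* We bound the entropy of $T$ directly in the norm $\|\cdot\|_w$ by counting sign patterns. Such counting was used for low-rank matrices in [Srebro, Alon and Jaakkola, 2004].

The cone $T$ is the image of $\mathbb R^{D+1}$ under a polynomial map of degree $K+1$. By Property 1(2), the halfspaces $\{g:\langle g,\mathcal A\rangle_w>0\}$, $\mathcal A\in T$, have VC dimension at most $CD$.

Let $T_1=\{\mathcal A\in T:\|\mathcal A\|_w=1\}$, and use the standard Gaussian measure of the inner product $\langle\cdot,\cdot\rangle_w$. For $\mathcal A,\mathcal A'\in T_1$, the symmetric difference of their halfspaces has measure equal to their angle divided by $\pi$. This is at least $\|\mathcal A-\mathcal A'\|_w/\pi$. By Property 1(3), $T_1$ has a $2^{-l}$-net of size at most $e^{C(l+1)D}$ for every $l\ge0$.

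Fix any nonzero tensor $\mathcal A$ and any $u>0$. Apply Lemma 5 to $\min(\sqrt u,R_0)\mathcal A/\|\mathcal A\|_w$. Chernoff's bound gives

$$\mathbb P\big\{Z(\mathcal A)>(3\sqrt u+u/R_0)\|\mathcal A\|_w\big\}\le e^{-u}.$$

Each point of $T_1$ is a sum of increments between successive nets, starting from $0$. The increments at level $l$ have norm at most $3\cdot2^{-l}$ and take at most $e^{C(l+1)D}$ values. Take a union bound with $u_l=C'(l+1)(D+t)$ for a large $C'$. With probability at least $1-e^{-t}$,

$$\sup_{T_1}Z\le\sum_{l\ge0}3\cdot2^{-l}\big(3\sqrt{u_l}+u_l/R_0\big)\le C\sqrt{D+t},$$

because $D+t\le R_0^2$ by (1). □

**Lemma 7.** *Let $\kappa$ exceed a sufficiently large universal constant, and let $\boldsymbol X$ be an $n\times q$ standard Gaussian matrix.*

1. *The claims in Example 1 hold.*
2. *A fixed vector $b$ with $\tau_bn\ge Cq$ is admissible for the random row of $\boldsymbol X$ with probability at least $1-Ce^{-c\tau_bn}$.*

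*Proof.* (1) For a Gaussian vector, (a) follows from the Gaussian tail. The probabilities in (b) and (c) are at most $\tau$ and at least $c\tau$, respectively.

The sets in (b) and (c) are intersections of at most three halfspaces, so they form a class of VC dimension at most $Cq$. Property 1(4) with $t=cn/m$ transfers both bounds to the rows of $\boldsymbol X$.

For (a), let $I$ be a set of rows. The spectral norm of $\boldsymbol X_I$ exceeds $\sqrt{|I|}+\sqrt q+y$ with probability at most $e^{-y^2/2}$. Take $y^2=4|I|\log(en/|I|)+2n/m$ and sum over $I$. With probability at least $1-e^{-n/m}$, every nonempty $I$ and every unit vector $u$ satisfy

$$S:=\frac1n\sum_{i\in I}\langle x_i,u\rangle^2\le15\nu\log(e/\nu)+\frac9m,\qquad\nu=\frac{|I|}n .$$

Apply this to $I=\{i:\langle x_i,u\rangle^2>\kappa\log(e/\tau)\}$. If $\nu\le\tau^2$, then $S\le39\tau$. Otherwise $\nu\log(e/\nu)\le2\nu\log(e/\tau)\le2S/\kappa$, which gives $S\le18\tau$ when $\kappa\ge60$.

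(2) The proof of Lemma 3(1) uses (c) only at $\tau=\tau_b$ and $u=\pm b/\|b\|$. If $b=0$, any fixed pair $\pm u$ will do. By Chernoff's bound, each of the two slabs $\{\tau/2\le\langle x,u\rangle\le\tau\}$ contains at least $c\tau n$ rows. The projections of those rows onto $u^\perp$ are independent standard Gaussian vectors. By Property 1(4), every halfspace $\{\langle x,v\rangle\ge1\}$ with unit $v\perp u$ contains a fixed fraction of them. Both steps fail with probability at most $Ce^{-c\tau n}$. □
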